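# A Square-Root Law for Learning the Optimal Tikhonov Parameter: Nonlinear Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy data are needed to learn the optimal Tikhonov parameter when the solutions lie on an unknown nonlinear set, the noise has unknown covariance, and no solution is ever observed. The answer is the square root of the number of affine pieces needed to approximate the set. We construct one rule that attains the error of the best parameter for the datum at hand, up to a factor arbitrarily close to one and two remainders. The first remainder vanishes when the propagated noise has at least logarithmic effective rank. On an $h$-dimensional $C^\beta$ manifold the second is of order $n^{-2\beta/h}$, and we prove that this order is optimal for all $h$ and $\beta$. It is the square of the rate at which the manifold can be estimated. For sets of $L$ points and $n\sim x\sqrt L$ data, the minimax probability of failure tends exactly to $e^{-x^2/2}$. We deduce that the parameter can be learned in regimes where even supervised methods cannot improve appreciably on Tikhonov regularization. The results cover ill-posed operators in infinite dimension.

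**Keywords:** Tikhonov regularization, unsupervised parameter choice, oracle inequalities, nonlinear manifolds, birthday problem, minimax lower bounds.

## 1. Introduction

A linear inverse problem asks for a vector $X$ given the datum
$$Y=AX+\eta,$$
where $\eta$ is noise and the known operator $A$ has no stable inverse. Tikhonov's method returns
$$Z^\alpha=\arg\min_z\ \|Az-Y\|^2+\alpha\|z\|^2 .$$
The best that any choice of $\alpha$ can achieve for this datum is the *oracle error* $E^*=\inf_\alpha\|Z^\alpha-X\|$. The rules that try to approach it can be sorted by the information they need.

- If the noise covariance is known, unbiased risk estimation gives oracle inequalities with leading constant close to one for many problems (Kneip, 1994; Cavalier et al., 2002).
- Rules that see only $Y$ fail in the worst case (Bakushinskii, 1984). They work under restrictions on the noise and the solution (Bauer and Reiß, 2008; Kindermann and Neubauer, 2008).
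- Other methods use repeated measurements of one solution (Harrach et al., 2020), clean training solutions (Alberti et al., 2021; Chirinos-Rodríguez et al., 2023), a parametric family of noise covariances (Tachella et al., 2024), or the law of $X$ (Shen, 2026).

De Vito, Fornasier and Naumova (2016) proposed to learn the map from $Y$ to its optimal parameter from earlier noisy data $Y_1,\dots,Y_n$. They assume that the solutions lie in a low-dimensional linear subspace. They estimate its image by principal components, form a proxy $\widehat X$, and take the $\alpha$ for which $Z^\alpha$ is closest to $\widehat X$. Their error bound is divided by the smallest singular value of $A$. De Vito, Kereta and Naumova (2018) reduced the sample size for isotropic noise, again for one subspace.

Two questions come out of that work. The first, posed in its conclusions, is what happens on nonlinear manifolds and unions of subspaces. The second underlies its toy examples. Once a good proxy $\widehat X$ is available, there is little reason to compute $Z^\alpha$ at all. Is the parameter any easier to learn than the solution?

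We answer both questions for Tikhonov regularization. Our noise class contains all Gaussian noises, with arbitrary unknown covariance. Given a tolerance $\varepsilon$, we construct a rule $\widehat\alpha$ that knows nothing about the solution set or the noise. For any distribution on an $h$-dimensional $C^\beta$ manifold it satisfies, with high probability,
$$\|Z^{\widehat\alpha}-X\|\le(1+C_1\varepsilon)E^*+Cn^{-2\beta/h}+\Delta .\tag{1}$$
The constants depend neither on $A$ nor on the ambient dimension. The term $\Delta$ accounts for noise concentrated in very few directions, and is negligible in standard mildly ill-posed problems. We then prove three converse results.

- No estimator improves the order $n^{-2\beta/h}$ (Theorem 10).
- On finite sets, the rule attains the exact asymptotic minimax probability of failure, which is that of the birthday problem (Theorem 9).
- Estimating the manifold has rate $n^{-\beta/h}$ up to logarithms, even without noise (Aamari and Levrard, 2019). At every error level between the two rates, there are problems on which our rule essentially matches any given method trained on clean solutions, although knowledge of the manifold would give zero error (Theorem 12).

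The rule forms no proxy for $X$. To compare two parameters, it filters the training data to the frequencies on which they disagree, and uses the difference of the closest filtered pair as a sample of the noise.

Close pairs are a known tool for estimating a variance, both in regression (Robins et al., 2008) and in imaging (Colom et al., 2015). In regression, plain differences exploit only one derivative (Dobriban et al., 2026), and the rate they give for $\beta\le1$ does not extend to $\beta>1$ for any estimator (Aronow and Lopatto, 2026). In (1) the exponent doubles for every $\beta$. The reason is that the filtered pair only has to be close *relative to the regularization bias*, and on each affine piece this takes a bounded number of cells. Our way of combining pairwise comparisons is borrowed from test-based estimation (Baraud et al., 2017).

Section 2 fixes the model and defines the rule. Section 3 proves the general oracle inequality, and Section 4 specializes it. Section 5 contains the lower bounds and Section 6 the open questions. The appendix states the probabilistic results we quote.

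## 2. Setting

Let $\mathcal H,\mathcal K$ be real separable Hilbert spaces, of finite or infinite dimension. For a real random variable $W$, put $\|W\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\mathbb E|W|^q)^{1/q}$. In Sections 2 and 3, the symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

**Assumption 1.** In the model $Y=AX+\eta$:

a) $A:\mathcal H\to\mathcal K$ is compact and injective, with $\|A\|=1$;

b) $X$ has law $\mu$, carried by a closed subset $\mathcal V$ of the unit ball;

c) $\eta=\sum_jW_je_j$ is independent of $X$. The $W_j$ are independent and centered, with variance one and $\|W_j\|_{\psi_2}\le K$ for some $K\geq1$. The $e_j\in\mathcal K$ are arbitrary fixed vectors with $\sum_j\|A^*e_j\|^2<\infty$.

Only $A$ is known. The data are used through $A^*Y$, so the series for $\eta$ need not converge in $\mathcal K$. In particular, white noise is allowed when $A$ is Hilbert–Schmidt. We observe $Y$ and $Y_k=AX_k+\eta_k$ for $k=1,\dots,n$, where $n\geq2$ and the pairs $(X_k,\eta_k)$ are independent copies of $(X,\eta)$.

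Let $Av_i=\sigma_iu_i$ be the singular value decomposition, and put
$$G_\alpha=(A^*A+\alpha)^{-1}A^*,\qquad T_\alpha=G_\alpha A,\qquad B_\alpha=I-T_\alpha,\qquad V^\alpha=G_\alpha\eta,$$
with $G_\infty=0$. Then
$$Z^\alpha-X=V^\alpha-B_\alpha X,\qquad T_\alpha v_i=t_i(\alpha)v_i,\qquad t_i(\alpha)=\frac{\sigma_i^2}{\sigma_i^2+\alpha}.$$
In particular, $\|B_\alpha x\|$ is nondecreasing in $\alpha$ and at most $\|x\|$.

Fix $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/4$ is a small absolute constant, and an integer $M\ge1$. Define
$$\alpha_j=\varepsilon^{-1}(1+\varepsilon)^{-j},\qquad\Lambda=\{\alpha_0,\dots,\alpha_M,\infty\},\qquad E^*=\inf_{\alpha_M\le\alpha\le\infty}\|Z^\alpha-X\|.$$
The infimum is over a continuum and refers to the realized $X$ and $\eta$. The union bounds below cost only $\log M$, so $\alpha_M$ may be exponentially small in $n$.

### 2.1 Distribution dependent quantities

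Fix an integer $D\ge0$. For $r>0$, let $L(r)$ be the least number of affine subspaces of dimension at most $D$ such that every point of $\mathcal V$ is within $r$ of one of them.

The total size of the propagated noise and its size in the worst direction are given by
$$s(\alpha)^2=\mathbb E\|V^\alpha\|^2,\qquad w(\alpha)^2=\sup_{\|x\|=1}\mathbb E\langle V^\alpha,x\rangle^2 .$$
Given $\tau>0$, let $\ell=\tau^2+\log(nM)$. With the absolute constant $C_0$ of Lemma 2, set
$$\omega(\alpha)=C_0K^2\sqrt\ell\,w(\alpha),\qquad\Delta=\max_{\alpha\in\Lambda}\big(\varepsilon^{-3}\omega(\alpha)-s(\alpha)\big)_+ .\tag{2}$$
A parameter contributes nothing to $\Delta$ if the effective rank $s(\alpha)^2/w(\alpha)^2$ is at least $C_0^2K^4\varepsilon^{-6}\ell$.

### 2.2 Empirical quantities

Let $\varphi(t)=\min\{1,t^2/(1-\varepsilon)^2\}$, so that $t^2\le\varphi(t)\le t^2/(1-\varepsilon)^2$ on $[0,1]$. For $\alpha<\alpha'$ in $\Lambda$, write $t_i=t_i(\alpha)$ and $t_i'=t_i(\alpha')$. The numbers
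$$p_i=\varphi(1-t_i')-\varphi(1-t_i),\qquad q_i=\varphi(t_i)-\varphi(t_i')$$
are nonnegative. Define two operators, depending on $(\alpha,\alpha')$, by
$$Pv_i=\frac{\sqrt{p_i}}{t_i}\,v_i,\qquad Qv_i=\frac{\sqrt{p_i+q_i}}{t_i}\,v_i .$$

We have $p_i\le2(1-t_i')^2$, and $p_i=0$ unless $t_i>\varepsilon$. Likewise $q_i\le2t_i^2$, and $q_i=0$ unless $1-t_i'>\varepsilon$. Hence $p_i+q_i\le4\varepsilon^{-2}t_i^2(1-t_i')^2$, which gives
$$\|Px\|\le\|Qx\|\le2\varepsilon^{-1}\|B_{\alpha'}x\|\qquad(x\in\mathcal H).\tag{3}$$
This domination by the bias is the purpose of the clipping in $\varphi$.

We compare $\alpha$ with $\alpha'$ through
$$\widehat H(\alpha,\alpha')=\tfrac12\min_{1\le k<l\le n}\|QG_\alpha(Y_k-Y_l)\|^2-\|PZ^\alpha\|^2 .$$
Put $\widehat H(\alpha',\alpha)=-\widehat H(\alpha,\alpha')$ and $\widehat H(\alpha,\alpha)=0$. The learned parameter is
$$\widehat\alpha\in\arg\min_{\alpha\in\Lambda}\ \max_{\alpha'\in\Lambda}\widehat H(\alpha,\alpha').\tag{4}$$
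It depends only on $A,\varepsilon,M$ and the data.

## 3. Concentration inequalities

We first control the noise. We then show that the rule succeeds whenever suitable close pairs exist, and finally that they do exist. Write $X_{kl}=(X_k-X_l)/\sqrt2$ and $\eta_{kl}=(\eta_k-\eta_l)/\sqrt2$.

**Lemma 2.** *If $C_0$ is large enough, then with probability at least $1-e^{-\tau^2}$,*
$$\Big|\|SG_\alpha\zeta\|-(\mathbb E\|SV^\alpha\|^2)^{1/2}\Big|\le\|S\|\,\omega(\alpha),\qquad|\langle G_\alpha\zeta,x\rangle|\le\omega(\alpha)\|x\|\tag{5}$$
*for all $\alpha<\alpha'$ in $\Lambda$, all $k<l$, and all*
$$\zeta\in\{\eta,\eta_{kl}\},\qquad S\in\{I,Q\},\qquad x\in\{B_\alpha X,\ P^2T_\alpha X,\ Q^2T_\alpha X_{kl}\}.$$

*Proof.* Condition on $X,X_1,\dots,X_n$. Each $\zeta$ satisfies Assumption 1c) with the same vectors $e_j$ and constant $\sqrt2K$. Thus $SG_\alpha\zeta=\Xi W$, where $W$ is the coefficient sequence of $\zeta$ and $\Xi:\ell^2\to\mathcal H$ satisfies
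$$\|\Xi\|_{HS}^2=\mathbb E\|SV^\alpha\|^2,\qquad\|\Xi\|\le\|S\|w(\alpha).$$
By (A1) and (A2), each inequality in (5) fails with probability at most $3\exp(-cC_0^2\ell)$. There are at most $3n^2(M+2)^2$ inequalities, so a union bound suffices. ∎

**Proposition 3.** *Let $\rho\ge0$. Suppose that (5) holds and that*
$$\min_{k<l}\|B_\alpha(X_k-X_l)\|\le\varepsilon^2\max\{\|B_\alpha X\|,\rho\}\qquad\text{for all }\alpha\in\Lambda.\tag{6}$$
*Then, with an absolute constant $C_1$,*
$$\|Z^{\widehat\alpha}-X\|\le(1+C_1\varepsilon)E^*+\rho+\Delta .\tag{7}$$

*Proof.* For $\alpha\in\Lambda$ put
$$F(\alpha)=\|B_\alpha X\|^2+\|V^\alpha\|^2+\rho^2+\Delta^2 .$$

*Step 1: the size of the fluctuations.* By (2), $\omega(\alpha)\le\varepsilon^3(s(\alpha)+\Delta)$. By (5), $s(\alpha)\le\|V^\alpha\|+\omega(\alpha)$. Together these give $s(\alpha)+\Delta\le2(\|V^\alpha\|+\Delta)$. Therefore
$$s(\alpha)\lesssim\sqrt{F(\alpha)},\qquad\omega(\alpha)\le2\varepsilon^3(\|V^\alpha\|+\Delta)\lesssim\varepsilon^3\sqrt{F(\alpha)}.\tag{8}$$

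*Step 2: $\widehat H$ estimates differences of $F$.* Let $x_i=\langle X,v_i\rangle$ and $z_i=\langle A^*\eta,v_i\rangle/\sigma_i^2$, so that $\langle V^\alpha,v_i\rangle=t_i(\alpha)z_i$. Define
$$\Psi(\alpha)=\sum_i\big[\varphi(1-t_i(\alpha))x_i^2+\varphi(t_i(\alpha))z_i^2\big]+\rho^2+\Delta^2 .$$
Then $\Psi=(1+O(\varepsilon))F$. For $\alpha<\alpha'$,
$$\Psi(\alpha)-\Psi(\alpha')=\sum_i(q_iz_i^2-p_ix_i^2)=\|QV^\alpha\|^2-\|PZ^\alpha\|^2+2\langle V^\alpha,P^2T_\alpha X\rangle.\tag{9}$$
By (3), (5) and (8), the last term has modulus at most
$$8\varepsilon^{-2}\omega(\alpha)\|B_{\alpha'}X\|\lesssim\varepsilon\big(F(\alpha)+F(\alpha')\big).$$

It remains to compare $\|QV^\alpha\|^2$ with the minimum in $\widehat H$. For $\zeta\in\{\eta,\eta_{kl}\}$, the same three bounds give
$$\big|\|QG_\alpha\zeta\|^2-\mathbb E\|QV^\alpha\|^2\big|\le\|Q\|^2\omega(\alpha)\big(2s(\alpha)+\omega(\alpha)\big)\lesssim\varepsilon F(\alpha).$$
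Let $g_{kl}=\|QT_\alpha X_{kl}\|$. By (5),
$$2|\langle QG_\alpha\eta_{kl},QT_\alpha X_{kl}\rangle|\le2\|Q\|\omega(\alpha)g_{kl}\le g_{kl}^2+\|Q\|^2\omega(\alpha)^2 .$$
Expanding the square of $QT_\alpha X_{kl}+QG_\alpha\eta_{kl}$, we obtain for every pair
$$-C\varepsilon F(\alpha)\le\tfrac12\|QG_\alpha(Y_k-Y_l)\|^2-\|QV^\alpha\|^2\le2g_{kl}^2+C\varepsilon F(\alpha).$$
By (3) and by (6) at $\alpha'$, some pair has $g_{kl}^2\le2\varepsilon^2F(\alpha')$. Taking the minimum over pairs and using (9) gives
$$\big|\widehat H(\alpha,\alpha')-F(\alpha)+F(\alpha')\big|\le C\varepsilon\big(F(\alpha)+F(\alpha')\big).\tag{10}$$
By antisymmetry, (10) holds for all $\alpha,\alpha'\in\Lambda$.

*Step 3: the rule nearly minimizes $F$.* Let $\alpha^\circ$ minimize $F$ on $\Lambda$. Choose $\varepsilon_0$ with $C\varepsilon_0\le1/2$. Then (10) gives $\widehat H(\alpha^\circ,\alpha')\le2C\varepsilon F(\alpha^\circ)$ for every $\alpha'$. By (4) and (10),
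$$(1-C\varepsilon)F(\widehat\alpha)-(1+C\varepsilon)F(\alpha^\circ)\le\widehat H(\widehat\alpha,\alpha^\circ)\le2C\varepsilon F(\alpha^\circ).$$
Hence $F(\widehat\alpha)\le(1+O(\varepsilon))F(\alpha^\circ)$.

*Step 4: from $F$ to the error.* For $\gamma\in\Lambda$ and $c\in[0,1]$, (5) and (8) give
$$|\langle cV^\gamma,B_\gamma X\rangle|\le2\varepsilon^3(c\|V^\gamma\|+\Delta)\|B_\gamma X\|.$$
Consequently
$$\|cV^\gamma-B_\gamma X\|^2+\rho^2+\Delta^2=(1+O(\varepsilon))\big[\|B_\gamma X\|^2+c^2\|V^\gamma\|^2+\rho^2+\Delta^2\big].\tag{11}$$
Let $\alpha_M\le\alpha<\infty$. Let $\gamma$ be the largest grid point not exceeding $\alpha$, and put $c=\gamma/\alpha$. Since $G_\alpha=\alpha^{-1}B_\alpha A^*$,
$$\|Z^\alpha-X\|=\|B_\alpha(\alpha^{-1}A^*\eta-X)\|\ge\|B_\gamma(\alpha^{-1}A^*\eta-X)\|=\|cV^\gamma-B_\gamma X\|.$$

If $\gamma<\alpha_0$, then $c\ge1-\varepsilon$, and the bracket in (11) is at least $(1-2\varepsilon)F(\gamma)$. If $\gamma=\alpha_0$, then $\|B_\gamma X\|\ge(1-\varepsilon)\|X\|$, and the bracket is at least $(1-2\varepsilon)F(\infty)$. Also $\|Z^\infty-X\|^2+\rho^2+\Delta^2=F(\infty)$. Thus
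$$F(\alpha^\circ)\le(1+O(\varepsilon))\big((E^*)^2+\rho^2+\Delta^2\big).$$
Combine this with Step 3 and with (11) for $\gamma=\widehat\alpha$, $c=1$. The result is
$$\|Z^{\widehat\alpha}-X\|^2\le(1+C_1\varepsilon)(E^*)^2+C_1\varepsilon(\rho^2+\Delta^2),$$
which implies (7) once $C_1\varepsilon_0\le1$. ∎

Condition (6) asks for accuracy relative to the bias of the new solution. That bias may be much smaller than the bias of a typical training solution, and it varies with $\alpha$. The monotonicity of $B_\alpha$ resolves both difficulties, with no condition on $\mu$ and no union bound over $\Lambda$.

**Proposition 4.** *For $0<\rho\le1$, condition (6) fails with probability at most $\mathcal S(\rho)/n$, where*
$$\mathcal S(\rho)=4\Big(\frac{33}{\varepsilon^2}\Big)^{D/2}\ \sum_{j=0}^{\lceil\log_2(1/\rho)\rceil}\sqrt{L(\varepsilon^22^j\rho/8)} .$$

*Proof.* Fix a level $b=2^j\rho$ from the sum. Put $r=\varepsilon^2b/8$ and $N=L(r)(33/\varepsilon^2)^D$, which we may assume finite. The sets
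$$\mathcal V_\alpha=\{x\in\mathcal V:\|B_\alpha x\|\le b\}$$
decrease as $\alpha$ grows.

*Cells.* Consider one of the $L(r)$ affine subspaces. Its image under $B_\alpha$ is affine of dimension at most $D$. The part of that image with norm at most $2b$ has an $r$-net of size at most $(1+4b/r)^D\le(33/\varepsilon^2)^D$. Since $B_\alpha$ is a contraction, every point of $B_\alpha\mathcal V_\alpha$ is within $2r$ of one of these nets. So $\mathcal V_\alpha$ splits into at most $N$ Borel cells, and two points $x,x'$ of one cell satisfy
$$\|B_\alpha(x-x')\|\le4r=\varepsilon^2b/2 .$$

*Collisions.* Suppose $m$ independent points fall into at most $N$ cells according to a common law. The probability that their cells are distinct is $m!$ times the $m$-th elementary symmetric polynomial of the cell probabilities. By Maclaurin's inequality it is largest for the uniform law, so it is at most $e^{-m(m-1)/(2N)}$.

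Therefore, if $\mu(\mathcal V_\alpha)=y$, the probability that no cell of $\mathcal V_\alpha$ contains two training solutions is at most
$$\Gamma(y)=\sum_{m=0}^n\binom nmy^m(1-y)^{n-m}e^{-m(m-1)/(2N)} .$$
The function $\Gamma$ is nonincreasing. Each binomial weight has integral $1/(n+1)$, so
$$\int_0^1\Gamma(y)\,dy\le\frac{2+\sqrt{\pi N/2}}{n+1}\le\frac{4\sqrt N}n .$$

*The new solution.* Let $\gamma(X)$ be the largest $\alpha\in\Lambda$ with $X\in\mathcal V_\alpha$, and put $y(X)=\mu(\mathcal V_{\gamma(X)})$. If there is no such $\alpha$, put $y(X)=1$.

For $y<1$, the event $y(X)\le y$ forces $X$ into the largest of the nested sets $\mathcal V_\alpha$ that have measure at most $y$. Hence $\mathbb P[y(X)\le y]\le y$, and so $\mathbb E\,\Gamma(y(X))\le\int_0^1\Gamma$.

Since $X$ is independent of the training set, the following holds outside an event of probability $4\sqrt N/n$: if $\gamma(X)$ exists, two training solutions share a cell of $\mathcal V_{\gamma(X)}$. By monotonicity, this pair satisfies
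$$\|B_\alpha(X_k-X_l)\|\le\varepsilon^2b/2\quad\text{for every }\alpha\in\Lambda\text{ with }\|B_\alpha X\|\le b .$$

Now sum the exceptional probabilities over the levels. Given $\alpha$, use the smallest level with $b\ge\|B_\alpha X\|$. It exists because $\|X\|\le1$, and it satisfies $b\le2\max\{\|B_\alpha X\|,\rho\}$. This proves (6). ∎

Lemma 2 and Propositions 3 and 4 together give the main upper bound.

**Theorem 5.** *Under Assumption 1, for every $D\ge0$, $\tau>0$ and $0<\rho\le1$, the rule (4) satisfies*
$$\|Z^{\widehat\alpha}-X\|\le(1+C_1\varepsilon)E^*+\rho+\Delta$$
*with probability at least $1-e^{-\tau^2}-\mathcal S(\rho)/n$.*

## 4. Examples

From here on, constants may depend on the fixed parameters of the statement concerned, but not on $n$ or the noise level.

### 4.1 The size of $\Delta$

Suppose that $\sigma_i\asymp i^{-a}$ with $a>1/2$, and that $\mathbb E\langle\eta,y\rangle^2\asymp\sigma^2\|y\|^2$ for all $y$. The covariance need not be diagonal in the singular basis. Then $w(\alpha)^2\lesssim\sigma^2/\alpha$ for all $\alpha$, and for $\alpha\le1$,
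$$s(\alpha)^2\asymp\sigma^2\sum_i\frac{\sigma_i^2}{(\sigma_i^2+\alpha)^2}\asymp\sigma^2\alpha^{-1-1/(2a)} .\tag{12}$$
Only parameters $\alpha\gtrsim\ell^{-2a}$ contribute to (2). Hence
$$\Delta\lesssim\sigma\,\ell^{\,a+1/2}.\tag{13}$$
For comparison, take a fixed $X\neq0$. Since $\|B_\alpha X\|\ge\alpha\|X\|/(1+\alpha)$, (12) shows that the root mean square error is $\gtrsim\sigma^{4a/(6a+1)}$ at every $\alpha$ as $\sigma\to0$. If $n$ and $M$ are polynomial in $1/\sigma$ and $\tau^2=\log n$, then $\Delta$ is smaller than this by a power of $\sigma$.

### 4.2 Finite sets and unions of subspaces

**Corollary 6.** *If $\mathcal V$ lies in a union of $L$ affine subspaces of dimension $D$, then for $0<\rho\leq1$, (7) fails with probability at most*
$$e^{-\tau^2}+C(\varepsilon,D)\,\frac{\sqrt L\,\log(2/\rho)}n .$$
*If $\mathcal V$ has at most $L$ points, then (7) with $\rho=0$ fails with probability at most $e^{-\tau^2}+e^{-n(n-1)/(2L)}$.*

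*Proof.* In the first case $L(r)\le L$ for all $r$. In the second, (6) holds with $\rho=0$ as soon as two training solutions coincide. Apply the collision bound from the proof of Proposition 4, together with Lemma 2 and Proposition 3. ∎

### 4.3 Nonlinear manifolds

Let $\beta>0$ and $m=\lceil\beta\rceil-1$. For $f:[0,1]^h\to\mathcal H$, let $\|f\|_{C^\beta}$ be the largest among the sup norms of the derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of the derivatives of order $m$.

**Corollary 7.** *Suppose that $\mathcal V$ is covered by the images of at most $R$ maps with $\|f\|_{C^\beta}\le R$. There is $C=C(\varepsilon,h,\beta,R)$ such that, for $0<\delta<1$ and $n\ge C/\delta$,*
$$\|Z^{\widehat\alpha}-X\|\le(1+C_1\varepsilon)E^*+\Big(\frac C{\delta n}\Big)^{2\beta/h}+\Delta$$
*with probability at least $1-\delta-e^{-\tau^2}$.*

*Proof.* For $r\le1$, split $[0,1]^h$ into cubes of side of order $r^{1/\beta}$, so that on each cube every $f$ is within $r$ of a Taylor polynomial of degree $m$. The values of that polynomial lie in the span of its $D=\binom{h+m}h$ coefficients. Thus $L(r)\lesssim r^{-h/\beta}$. The sum in Proposition 4 is then geometric, and $\mathcal S(\rho)\le C\rho^{-h/(2\beta)}$. Apply Theorem 5 with $\rho=(C/(\delta n))^{2\beta/h}$. ∎

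This covers every distribution on a compact $C^\beta$ submanifold of the unit ball. Self-intersections and mixtures of pieces are also allowed.

## 5. Lower bounds

In this section $A$ is any fixed operator of infinite rank with $\sigma_i\asymp i^{-a}$ for some $a>0$. We fix $\varepsilon$, take $M=n$ and $\tau^2=\log n$, and let $n\to\infty$. For Gaussian noise we take $K=1$. An *estimator* $\widetilde X$ is any measurable, possibly randomized, function of $Y,Y_1,\dots,Y_n$. It need not be a Tikhonov solution.

### 5.1 Indistinguishable problems

We build problems that differ only in the frequency at which the signal ends and the noise begins. Fix $h$, $\beta$ and an integer $J\ge1$. Let $d$ be a fixed integer power of $n$, so large that
$$d^{-a}+d^{-1/2}\le n^{-2-2\beta/h}.$$
For $1\le j\le J$, let $\Pi_j$ project onto the span of $\{v_i:d^j<i\le d^j+d\}$. Write $\Pi_{\le j}$ and $\Pi_{>j}$ for the corresponding partial sums. Let $g$ be centered Gaussian with covariance $d^{-1}\Pi_{\le J}$. By (A1), all the norms $\|\Pi_jg\|$ lie in $[1/2,2]$ except with probability $2Je^{-cd}$.

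Let $\Theta$ be a latent random variable. Let $(\chi_\nu)$ be polynomially many functions on its range with $\sum_\nu\chi_\nu^2=1$, and put
$$\xi(\theta)=\sum_\nu\chi_\nu(\theta)g_\nu ,$$
where the $g_\nu$ are independent copies of $g$. Each $\xi(\theta)$ has the law of $g$. Weights whose squares sum to one are used for a similar purpose by Aronow and Lopatto (2026). The event $\mathcal G=\{\max_\nu\|g_\nu\|\le2\sqrt J\}$ has probability $1-o(1)$.

Let $\iota$ be a map into the unit ball of $\operatorname{span}\{v_1,\dots,v_h\}$, and let $0<\kappa\le1$. For $0\le j\le J$, *problem $j$* is
$$X=\iota(\Theta)+\kappa\,\Pi_{\le j}\,\xi(\Theta),\qquad\eta=\kappa A\,\Pi_{>j}\,g .\tag{14}$$
The $g_\nu$ are drawn once, while $\Theta$ and $g$ are drawn anew for each datum. The index $0$ refers to the new datum. Call $\Theta_0,\dots,\Theta_n$ *separated* if no $\chi_\nu$ is nonzero at two of them, and let $\pi$ be the probability of this event.

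**Lemma 8.** *For every estimator there are an index $j$ and values of $(g_\nu)$ in $\mathcal G$ such that, in problem $j$,*
$$\|\widetilde X-X\|\ge\kappa/4\qquad\text{and}\qquad E^*+\Delta\le n^{-1-2\beta/h}$$
*with probability at least $\pi-1/(J+1)-o(1)$.*

*Proof.* First let the $g_\nu$ be random, and condition on separated latent variables. In problem $j$,
$$Y_k=A\big(\iota(\Theta_k)+\kappa\zeta_k\big),\qquad X=\iota(\Theta_0)+\kappa\Pi_{\le j}\zeta_0,$$
where $\zeta_0,\dots,\zeta_n$ are independent copies of $g$. The expression for the data does not involve $j$, so all $J+1$ problems can be realized with the same data.

With probability $1-o(1)$, the $J+1$ solutions are at mutual distance at least $\kappa/2$. The estimator is then closer than $\kappa/4$ to at most one of them. Averaging over $j$ gives the first inequality, with the stated probability, for some $j$.

Next take $\alpha=d^{-a(2j+1)}$, which exceeds $\alpha_M$ for large $n$. On the coordinates carrying $X$ we have $1-t_i\le\alpha/\sigma_i^2\lesssim d^{-a}$. On those carrying the noise we have $t_i\le\sigma_i^2/\alpha\lesssim d^{-a}$. So $E^*\lesssim d^{-a}$ with probability $1-o(1)$. Moreover $w\le d^{-1/2}$ on $\Lambda$, whence $\Delta\lesssim\sqrt{(\log n)/d}$. The second inequality follows from the choice of $d$.

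Since $\mathbb P[\mathcal G]\to1$, Fubini's theorem lets us fix $(g_\nu)$ in $\mathcal G$ at a loss of $o(1)$ in probability. ∎

**Theorem 9.** *Let $\mathcal P_L$ be the class of problems satisfying Assumption 1 with Gaussian noise and $|\mathcal V|\le L$. If $n/\sqrt L\to x\in(0,\infty)$, then*
$$\inf_{\widetilde X}\ \sup_{\mathcal P_L}\ \mathbb P\Big[\|\widetilde X-X\|>(1+C_1\varepsilon)E^*+\Delta\Big]\longrightarrow e^{-x^2/2},$$
*and $Z^{\widehat\alpha}$ attains the limit.*

*Proof.* The upper bound is Corollary 6. For the lower bound, let $\Theta$ be uniform on $\{1,\dots,L\}$ and let $\chi_\nu$ be the indicator of $\nu$. Take $\iota=0$, $\kappa=1/(2\sqrt J)$ and $h=\beta=1$. On $\mathcal G$, the problems (14) belong to $\mathcal P_L$. Furthermore
$$\pi=\prod_{k=1}^n(1-k/L)\to e^{-x^2/2}.$$
By Lemma 8, the lower limit is at least $e^{-x^2/2}-1/(J+1)$, and $J$ is arbitrary. ∎

Since $L$ points lie on $L$ lines, the order $\sqrt L$ is also necessary for unions of subspaces.

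For manifolds, let $\Theta$ be uniform on $[0,1]^h$. Put $\iota(\theta)=c_h\sum_{i\le h}\theta_iv_i$, with $c_h>0$ chosen so that $\|\iota\|_{C^\beta}\le1/2$. A *graph model* is a law $X=f(\Theta)$ with $\|f\|_{C^\beta}\le1$ and $f-\iota$ orthogonal to $v_1,\dots,v_h$. Its support is an embedded manifold over a fixed cube, and Corollary 7 applies with $R=1$.

Choose a smooth $\chi$ supported in $[-1,1]^h$ with $\sum_{\nu\in\mathbb Z^h}\chi(\cdot-\nu)^2=1$. For an integer $N$, set
$$\chi_\nu(\theta)=\chi(N\theta-\nu),\qquad\nu\in\{0,\dots,N\}^h.$$
The supports have bounded overlap, so on $\mathcal G$ the derivatives of order $k$ of $\xi$ are $O(N^k)$. Interpolating between the orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives $\|\xi\|_{C^\beta}\lesssim N^\beta$. Therefore (14) is a graph model whenever
$$\kappa\le c_*N^{-\beta},\qquad c_*=c_*(h,\beta,J)>0.\tag{15}$$
Two independent latent variables share a weight $\chi_\nu$ with probability at most $(4/N)^h$.

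**Theorem 10.** *For all $h\ge1$, $\beta>0$ and $0<\delta<1$ there is $c>0$ with the following property. For all large $n$ and every estimator, there is a graph model with Gaussian noise in which, with probability at least $1-\delta$,*
$$\|\widetilde X-X\|\ge c\,n^{-2\beta/h}\qquad\text{and}\qquad E^*+\Delta\le n^{-1-2\beta/h}.$$

*Proof.* Choose $J\ge3/\delta$ and $N=\lceil4(3n^2/\delta)^{1/h}\rceil$. Then $1-\pi\le n^2(4/N)^h\le\delta/3$. Apply Lemma 8 with $\kappa=c_*N^{-\beta}\asymp n^{-2\beta/h}$. ∎

Thus the order of the remainder in Corollary 7 cannot be improved, even if $E^*$ and $\Delta$ are multiplied by an arbitrary constant.

**Remark 11.** The degenerate covariances in (14) are not essential. Let $a>1/2$ and $J=1$. To both problems add independent white noise of level $\sigma=\gamma\kappa d^{-a-1/2}$, where $\gamma$ is a small constant. Both covariances then lie between $\sigma^2I$ and $C\gamma^{-2}\sigma^2I$, as in Section 4.1.

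The added noise only randomizes the estimator. So in one of the two problems the error is still at least $\kappa/4$, with probability at least $\pi-1/2-o(1)$. On the other hand, use (12) with $\alpha=d^{-a}$ in problem $0$ and $\alpha=\sqrt\gamma\,d^{-2a}$ in problem $1$. With probability $1-o(1)$ this gives $E^*\le C\sqrt\gamma\,\kappa$, where $C$ does not depend on $\gamma$. Finally, $\Delta=o(\kappa)$ by (13).

### 5.2 The parameter is easier to learn than the solution

**Theorem 12.** *Let $\kappa=\kappa_n$ satisfy $\kappa n^{2\beta/h}\to\infty$ and $\kappa n^{\beta/h}\to0$. For each $n$ there is a Gaussian noise law with the following property. Let $\widetilde X$ be any estimator that may also use this law and the clean solutions $X_1,\dots,X_n$. Then there is a graph model in which, with probability tending to one,*
$$\|\widetilde X-X\|\ge\kappa/2\qquad\text{and}\qquad\|Z^{\widehat\alpha}-X\|\le(1+2C_1\varepsilon)\,\|\widetilde X-X\|.$$
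*In this model, $X$ can be recovered exactly from $Y$ when $f$ is known.*

*Proof.* Take $J=1$ and $N=\lfloor(c_*/\kappa)^{1/\beta}\rfloor$. Then (15) holds and $N^h/n\to\infty$. Let
$$X=\iota(\Theta)+\kappa\xi(\Theta),\qquad\eta=\kappa\sigma_d\sum_{d<i\le2d}\langle g,v_i\rangle u_i .$$
The first $h$ coordinates of $Y$ are noiseless and determine $\Theta$. This proves the last claim.

Let the $g_\nu$ be random. With probability at least $1-n(4/N)^h\to1$, the point $\Theta_0$ shares no weight with a training point. Condition on such latent variables and on the training pairs. Then $\xi(\Theta_0)$ still has the law of $g$.

Put $\alpha=\sigma_d^2$. Given also $Y$, the vector $\Pi_1X$ is Gaussian with mean $\Pi_1Z^\alpha$. Its coordinates are independent, with variances $(1-t_i(\alpha))\kappa^2/d$. Since $1/2\le1-t_i(\alpha)\le1$ on this band, the sum $e_n^2$ of these variances lies in $[\kappa^2/2,\kappa^2]$.

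By (A1), $\|\Pi_1(Z^\alpha-X)\|/e_n\to1$ in probability. By Anderson's inequality (A3),
$$\|\widetilde X-X\|\ge(1-o(1))e_n$$
with probability tending to one. The remaining part of $Z^\alpha-X$ is $-B_\alpha\iota(\Theta_0)$, whose norm is $O(d^{-2a})=o(\kappa)$. Hence $E^*\le(1+o(1))e_n$ with probability tending to one. Fix $(g_\nu)$ in $\mathcal G$ so that both conclusions persist.

Finally, $w\lesssim\kappa d^{-1/2}$ on $\Lambda$, so $\Delta=o(\kappa)$. Apply Corollary 7 with $\delta\to0$ so slowly that $(\delta n)^{-2\beta/h}=o(\kappa)$. It gives $\|Z^{\widehat\alpha}-X\|\le(1+C_1\varepsilon+o(1))e_n$ with probability tending to one. ∎

In this regime no proxy $\widehat X$ can have an error that is small compared with the oracle error, uniformly over graph models. The parameter is learned nonetheless.

### 5.3 The role of the noise conditions

Assumption 1c) is stronger than the sub-gaussian condition of De Vito et al. (2016), and $\Delta$ is small only when the effective rank is at least logarithmic. The square-root law fails without either restriction.

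**Proposition 13.** *For all large $n$ and every estimator, the following hold.*

*a) There is a graph model, with noise equal to a Gaussian vector times an independent Bernoulli$(1/2)$ variable, in which*
$$\|\widetilde X-X\|\ge cn^{-\beta/h}\qquad\text{and}\qquad E^*+\Delta\le n^{-1-2\beta/h}$$
*with probability at least $1/5$. Here $\Delta$ is given by (2) with $K=1$.*

*b) There is a problem with at most $L=\lceil n^{3/2}\rceil$ solutions, and with $A^{-1}\eta$ isotropic Gaussian on a space of dimension $\lfloor(\log n)/12\rfloor$, in which $\|\widetilde X-X\|>2E^*$ with probability at least $1/2-o(1)$.*

*Proof.* a) Take $J=1$ and $N=\lceil(100n)^{1/h}\rceil$. Let $\chi$ now be smooth, supported in $(0,1)^h$, and equal to one on a set of measure at least $0.99$. With independent Bernoulli$(1/2)$ variables $b_\nu$ and $b$, put
$$X=\iota(\Theta)+\kappa\sum_\nu b_\nu\chi(N\Theta-\nu)g_\nu,\qquad\eta=\kappa bAg .$$
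The $b_\nu$ are drawn once, and $b$ is drawn anew for each datum. On $\mathcal G$ this is a graph model if $\kappa$ is a small multiple of $N^{-\beta}$.

With probability at least $0.98$, the cell $\nu$ of $\Theta_0$ contains no training point and $\chi(N\Theta_0-\nu)=1$. Given this, the cases $(b_\nu,b)=(1,0)$ and $(0,1)$ each have probability $1/4$. They can be realized with the same data and with solutions at distance $\kappa\|g\|$. So with probability at least $0.245-o(1)$, one of these cases occurs and the error is at least $\kappa/4$.

In the two cases, the choices $\alpha=d^{-3a}$ and $\alpha=d^{-a}$ respectively give $E^*\lesssim d^{-a}$. Bound $\Delta$ and fix $(b_\nu,g_\nu)$ as in Lemma 8.

b) Now let $d=\lfloor(\log n)/12\rfloor$ and $\kappa=1/n$. Let $g,g_1,\dots,g_L$ be independent $\mathcal N(0,I/d)$ vectors in $\operatorname{span}\{v_1,\dots,v_d\}$, and let $\Theta$ be uniform on $\{1,\dots,L\}$. Compare
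$$X=0,\quad\eta=\kappa Ag\qquad\text{with}\qquad X=\tfrac{\sqrt{15}}4\kappa g_\Theta,\quad\eta=\tfrac14\kappa Ag .$$
All solutions lie in the unit ball with probability $1-o(1)$.

The density of one datum in the second problem is an average of $L$ independent random densities, whose mean is the density in the first problem. A Gaussian integral shows that the expected $\chi^2$ divergence is $(16^d-1)/L\le n^{-5/4}$. The expected Kullback–Leibler divergence for all $n+1$ data therefore tends to zero, and so does the total variation distance.

In the first problem $E^*=0$, so success requires $\widetilde X=0$. In the second, with probability $1-o(1)$, we have $\|X\|\ge0.9\kappa$, while $\alpha=\alpha_M$ gives $E^*\le0.3\kappa$. There success requires $\widetilde X\ne0$. The two failure probabilities thus sum to at least $1-o(1)$. Fixing the $g_\nu$ completes the proof. ∎

## 6. Conclusions and future directions

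Learning the optimal Tikhonov parameter does not require the training data to cover the solution set. It is enough that, at each relevant scale, two of them nearly coincide after filtering. Theorem 9 shows that on finite sets nothing does asymptotically better in the minimax sense. In ambient dimension $d$, once the data are expressed in the singular basis, the rule costs $O(n^2M^2d)$ operations. The minima over pairs are computed off-line, after which each new datum costs $O(M^2d)$.

Several points remain open. Our constant is exponential in the dimension $D$ of the affine pieces, so principal components may be preferable for a single subspace of large dimension. We have not optimized the dependence on $\varepsilon$ or on the confidence level, and for unions of subspaces our bounds differ by the factor $\log(2/\rho)$. For severely ill-posed operators the effective rank can stay bounded, and then $\Delta$ need not be small. Finally, Proposition 4 uses the fact that the operators $B_\alpha$ are ordered. Wavelet shrinkage and other nonlinear methods have no such fixed family, and we do not know the optimal exponent for them.

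## Appendix A. Sub-gaussian vectors

Let $W=(W_j)$ be as in Assumption 1c), let $\Xi:\ell^2\to\mathcal H$ be Hilbert–Schmidt, and let $x\in\mathcal H$. There is an absolute $c>0$ such that, for all $t>0$,
$$\mathbb P\Big[\big|\|\Xi W\|-\|\Xi\|_{HS}\big|>tK^2\|\Xi\|\Big]\le2e^{-ct^2},\tag{A1}$$
$$\mathbb P\Big[|\langle\Xi W,x\rangle|>tK\|\Xi\|\|x\|\Big]\le3e^{-ct^2}.\tag{A2}$$
In finite dimension these are Theorem 2.1 of Rudelson and Vershynin (2013) and Proposition 5.10 of Vershynin (2012). For the general case, truncate $\Xi$ to finite matrices. The truncations do not increase the operator norm and converge in Hilbert–Schmidt norm. Their values at $W$ therefore converge in $L^2$, and both bounds pass to the limit.

If $\zeta$ is a centered Gaussian vector in a Euclidean space, then for every vector $x$ and every $t>0$ (Anderson, 1955),
$$\mathbb P[\|\zeta-x\|\le t]\le\mathbb P[\|\zeta\|\le t].\tag{A3}$$

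## References

- E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
- G. S. Alberti, E. De Vito, M. Lassas, L. Ratti and M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. arXiv:2106.06513, 2021.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
- P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24, 1984.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
- F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24, 2008.
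- L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov. Oracle inequalities for inverse problems. *Ann. Statist.* 30, 2002.
- J. Chirinos-Rodríguez, E. De Vito, C. Molinari, L. Rosasco and S. Villa. On learning the optimal regularization parameter in inverse problems. arXiv:2311.15845, 2023.
- M. Colom, M. Lebrun, A. Buades and J.-M. Morel. Nonparametric multiscale blind estimation of intensity-frequency-dependent noise. *IEEE Trans. Image Process.* 24, 2015.
- E. De Vito, M. Fornasier and V. Naumova. A machine learning approach to optimal Tikhonov regularization I: affine manifolds. arXiv:1610.01952, 2016.
- E. De Vito, Ž. Kereta and V. Naumova. Unsupervised parameter selection for denoising with the elastic net. arXiv:1809.08696, 2018.
- E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
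- B. Harrach, T. Jahn and R. Potthast. Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. *Numer. Math.* 145, 2020.
- S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* 2, 2008.
- A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22, 1994.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 2008.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
- Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.
- J. Tachella, M. Davies and L. Jacques. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985, 2024.
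- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
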